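# Cones of constant width and the exact Lipschitz constant of G-nonexpansive mappings on convex graphs in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a directed graph on a convex subset of a real Hilbert space, of dimension at least two, with all loops and with a convex edge set. We compute the supremum of the Lipschitz constants of all $G$-nonexpansive self-mappings. It is finite exactly when any two vertices are joined by a path whose length is at most a fixed multiple of their distance. It is then an explicit function of two angles: the diameter and the thickness of the closed cone generated by the edges, measured in its closed span.

We also prove a dichotomy. If $G$ is connected in this uniform sense and the cone has constant width at least $\pi/2$, then the $G$-nonexpansive and $G$-$\kappa$-strictly pseudocontractive mappings belong to the corresponding classical classes. On every other such graph, some $G$-contraction is not even pseudocontractive. The linear case characterizes the closed generating cones that determine the norm of every positive operator. On graphs of the first kind, the intermixed method converges strongly without Property G, provided that solutions exist and its forward steps preserve the order.

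**MSC:** 47H09; 47H07; 47B60; 52A55

**Keywords:** $G$-nonexpansive mapping; $G$-$\kappa$-strictly pseudocontractive mapping; Property G; Constant width; Positive operator

## 1 Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $\zeta\subseteq H$ is convex. We assume that $\zeta-\zeta$ spans a dense subspace of $H$; for self-mappings of $\zeta$ this is only a normalization. We write $F(T)$ for the fixed-point set of $T$. The directed graph $G$ has vertex set $\zeta$, and its edge set $E(G)$ contains all loops. We call $G$ *convex* if $E(G)$ is a convex subset of $H\times H$.

In 2008, Jachymski [10] studied mappings that contract only along the edges of a graph. The nonexpansive version appears in Tiammee et al. [17] and, for partial orders, in Bachar and Khamsi [2]. Kangtunyakarn [11] added the inverse strongly monotone version, and Sripattanet and Kangtunyakarn [16] the strictly pseudocontractive one.

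**Definition 1.1** Let $T:\zeta\to\zeta$ map edges to edges.

(i) $T$ is *$G$-nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on every edge $(x,y)$. It is a *$G$-contraction* if this holds with a factor $k<1$ on the right.

(ii) For $\kappa\in[0,1)$, $T$ is *$G$-$\kappa$-strictly pseudocontractive* if, on every edge,
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2. \tag{1}$$

For $\alpha>0$, a mapping $A:\zeta\to H$ is *$G$-$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on every edge.

The classical notions require these inequalities for all pairs. A strictly pseudocontractive mapping is in particular *pseudocontractive*, meaning that $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ for all $x,y$.

Building on Yao et al. [20], the paper [16] considers the following intermixed method.

**Algorithm 1** Choose $x_1,y_1\in\zeta$ and put
$$\begin{cases}x_{n+1}=\delta_nx_n+\eta_nP_\zeta(I-\lambda_1\mathcal S_1)x_n+\mu_nP_\zeta\big(\alpha_nf(y_n)+(1-\alpha_n)\mathcal B_1x_n\big),\\ y_{n+1}=\delta_ny_n+\eta_nP_\zeta(I-\lambda_2\mathcal S_2)y_n+\mu_nP_\zeta\big(\alpha_ng(x_n)+(1-\alpha_n)\mathcal B_2y_n\big).\end{cases}$$

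Its aim is to avoid *Property G*, which asks that every sequence in $\zeta$ with weak limit $x\in\zeta$ have a subsequence all of whose terms are joined to $x$ by an edge.

This aim is well founded, because Property G makes all the classes above classical (Lemma 2.4). However, the substitute hypotheses in [16, Theorem 3.2] have the same effect, since a symmetric transitive graph with a vertex joined to all others is complete. The mappings that separate the classes in [16, Examples 2.5 and 2.6] live on disconnected graphs. A more basic question therefore remains.

**Question 1** On which convex graphs does Definition 1.1 give mappings outside the classical classes, and how far from nonexpansive can they be?

We answer this question for all convex graphs. No closedness, transitivity, continuity or interior point is assumed. Let $K$ be the closed cone generated by the vectors $y-x$ with $(x,y)\in E(G)$, and let $K^*$ be its dual cone. Let $D$ be the angular diameter of $K$, and let $\Delta$ be $\pi$ minus the angular diameter of $K^*$. Theorem 3.2 shows that the best Lipschitz constant valid for all $G$-nonexpansive mappings is
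$$\Phi(\Delta,D)=\max\left\{\frac{\sin(D/2)}{\sin(\Delta/2)},\ \frac1{\sin\min\{\Delta,\pi/2\}}\right\} \tag{2}$$
if $G$ is uniformly connected, and is infinite otherwise.

Thus the constant equals one exactly when $G$ is uniformly connected and $D=\Delta\ge\pi/2$. Theorem 3.3 shows that on every other convex graph even pseudocontractivity is lost. There is then a $G$-contraction for which every Mann step from some point moves away from a fixed point.

The closest earlier work is of three kinds.

* Turinici [18] reduced the contraction principle in ordered spaces to a classical theorem by changing the metric. Espínola and Wiśnicki [6] reduced existence theorems for monotone nonexpansive mappings to the Knaster–Tarski theorem. Agyingi and Gaba [1, Proposition 7.1] showed that nonexpansiveness on comparable pairs implies nonexpansiveness in $q$-hyperconvex quasi-metric spaces. On a Banach lattice the same implication for monotone mappings follows from $|Tx-Ty|\le T(x\vee y)-T(x\wedge y)$, a device in the spirit of [5].
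* For linear mappings, the question is whether the norm of each positive operator is determined on the positive cone. This is the *Robinson property* studied by Yamamuro [19]; see also [3, 14]. The known sufficient conditions cover Banach lattices and self-dual cones. We are not aware of an earlier geometric characterization in Hilbert space. Corollary 3.4 gives one.
* The number $\sin(\Delta/2)$, which governs mappings that need not preserve edges, is the modulability index of Iusem and Seeger [9]. For constant width on finite-dimensional spheres, see [12, 13].

## 2 Preliminaries

We write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors and $u\otimes h$ for the operator $x\mapsto\langle h,x\rangle u$. A *sector* is the cone generated by two linearly independent vectors. For a closed convex cone $K$, put
$$K^*=\{h:\langle h,a\rangle\ge0\text{ for all }a\in K\},\qquad D(K)=\sup_{u,v\in K\setminus\{0\}}\angle(u,v),\qquad \Delta(K)=\pi-D(K^*),$$
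with $D(\{0\})=0$. For $K\ne H$, the *thickness* $\Delta(K)$ is the infimum of the opening angles of the wedges that contain $K$. We say that $K$ has *constant width* $\theta$ if $D(K)=\Delta(K)=\theta$.

**Definition 2.1** A *path* is a finite chain of edges, each traversed forwards or backwards. Its length is the sum of the lengths of its edges. The graph is *connected* if any $x,y\in\zeta$ are joined by a path. It is *uniformly connected* if the path can be chosen of length at most $C\|x-y\|$, with $C$ independent of $x,y$.

For a convex graph, put
$$K_0=\{t(y-x):t\ge0,\ (x,y)\in E(G)\},\qquad W=\operatorname{span}(\zeta-\zeta)=\bigcup_{t>0}t(\zeta-\zeta).$$
Then $K_0$ is a convex cone. Its closure $K$ is the *edge cone*, and we abbreviate $D=D(K)$ and $\Delta=\Delta(K)$. Taking convex combinations of an edge $(x,y)$ with the loops at its ends gives
$$\big(x+s(y-x),\ x+t(y-x)\big)\in E(G)\qquad(0\le s\le t\le1). \tag{3}$$

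Expanding the square shows that (1) is equivalent, for each pair $x,y$, to
$$\|\kappa(x-y)+(1-\kappa)(Tx-Ty)\|\le\|x-y\|. \tag{4}$$
Likewise, the inequality defining inverse strong monotonicity says that $I-2\alpha A$ does not increase the distance between $x$ and $y$.

**Lemma 2.2** ([3, 4]) *Let $K\subseteq H$ be a closed convex cone.*

(i) (Moreau) *Each $z$ has a unique decomposition $z=a-h$ with $a\in K$, $h\in K^*$ and $a\perp h$. Here $a=P_Kz$.*

(ii) (Sum rule for normal cones) *Let $K-K=H$ and $a\in K\cap(K+z)$. If $\langle c,x-a\rangle\ge0$ for all $x\in K\cap(K+z)$, then $c=h_1+h_2$ with $h_1,h_2\in K^*$, $h_1\perp a$ and $h_2\perp a-z$.*

(iii) (Krein–Šmulian) *If $K-K=H$, there is $C$ such that every $z$ equals $a-b$ with $a,b\in K$ and $\|a\|+\|b\|\le C\|z\|$.*

**Lemma 2.3** ([15]) *Let $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_nb_n$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Suppose that $\limsup b_{n_j}\le0$ whenever $\liminf(s_{n_j+1}-s_{n_j})\ge0$. Then $s_n\to0$.*

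The next observation is elementary and does not need convexity of $E(G)$.

**Lemma 2.4** *If Property G holds, every mapping $T:\zeta\to H$ that is $k$-Lipschitz on edges is $k$-Lipschitz. Hence each class in Definition 1.1 is contained in its classical counterpart.*

*Proof* Each $x\in\zeta$ has a relative neighbourhood all of whose points are joined to $x$. Otherwise some sequence converging to $x$ in norm would violate Property G. Hence $\|Ty-Tx\|\le k\|y-x\|$ for $y$ near $x$, and $T$ is continuous.

Given $x,y$, put $x_t=x+t(y-x)$. There is a largest $t\in[0,1]$ with $\|Tx_t-Tx\|\le kt\|y-x\|$, and the local estimate at $x_t$ forces $t=1$. The last assertion follows from (4) and the sentence after it. □

**Lemma 2.5** *Let $G$ be convex and connected.*

(i) *$W=K_0-K_0$.*

(ii) *Let $x,y\in\zeta$, let $x-y=a-b$ with $a,b\in K_0$, and let $\varepsilon>0$. There is a path from $y$ to $x$ whose forward edges have total length at most $\|a\|+\varepsilon$ and whose backward edges have total length at most $\|b\|+\varepsilon$.*

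(iii) *If $G$ is uniformly connected, then $K-K=H$, and* (ii) *holds for $a,b\in K$.*

*Proof* (i) Sum the forward edges and the backward edges of a path separately.

(ii) By (3), there are $q_1,q_2\in\zeta$ and $\tau>0$ such that $(q_1,q_1+sa)$ and $(q_2,q_2+sb)$ are edges for $0\le s\le\tau$. Put $m=(q_1+q_2)/2$. For $0<\rho<1$, put
$$x_\rho=(1-\rho)x+\rho m,\qquad y_\rho=(1-\rho)y+\rho m.$$
By convexity, $(w,w+sa)$ and $(w,w+sb)$ are edges whenever $w\in[y_\rho,x_\rho]$ and $0\le s\le\rho\tau/2$.

Take $s=(1-\rho)/N$ with $N$ large, and put $w_j=y_\rho+js(a-b)$ for $0\le j\le N$. Since $w_j+sa=w_{j+1}+sb$, we obtain a path from $y_\rho$ to $x_\rho$. Its forward length is $(1-\rho)\|a\|$ and its backward length is $(1-\rho)\|b\|$.

The homothety $w\mapsto(1-\rho)x+\rho w$ maps a fixed path from $x$ to $m$ onto a path from $x$ to $x_\rho$, and multiplies its length by $\rho$. The same applies to $y$. For small $\rho$, the three paths together have the required properties.

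(iii) By uniform connectedness, each $e\in W$ is a difference of two elements of $K_0$ whose norms sum to at most $C\|e\|$. Every vector of $H$ is an absolutely convergent sum of elements of $W$, so $K-K=H$.

Now let $x-y=a-b$ with $a,b\in K$. Choose $a_1,b_1\in K_0$ close to $a,b$, and add to them a decomposition of the small vector $(x-y)-(a_1-b_1)\in W$. This gives an exact decomposition of $x-y$ in $K_0$ arbitrarily close to $(a,b)$. Apply (ii). □

The following lemma is the geometric core of the paper. It is a conical analogue of Hammer's theorem [8] that every point lies on the line through some affine diameter of a convex body. A different minimization over common upper bounds is used in [14].

**Lemma 2.6** *Let $K$ be a closed convex cone with $K-K=H$, and let $z\notin K\cup(-K)$. There are linearly independent $a,b\in K$ and vectors $a^*,b^*\in K^*$ such that*
$$z=a-b,\qquad c:=a^*+b^*\in[a,b], \tag{5}$$
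$$\langle a^*,b\rangle=\langle b^*,a\rangle=0,\qquad \langle a^*,a\rangle>0,\qquad\langle b^*,b\rangle>0. \tag{6}$$
*Moreover, $\angle(a,b)\ge\Delta(K)$.*

*Proof* Minimize $\|a-sz\|$ over $a\in K\cap(K+z)$ and $s\in[0,1]$. The feasible set is nonempty, closed and convex, and the function is continuous, convex and coercive on it. So a minimizer exists. Put $b=a-z$ and $c=a-sz\in[a,b]$.

If $a,b$ were linearly dependent, $z$ would lie in $K\cup(-K)$. So they are independent and $c\ne0$. Varying $s$ shows that $c$ is the point of $[a,b]$ nearest to the origin. Hence
$$\langle c,a\rangle\ge\|c\|^2>0,\qquad\langle c,b\rangle\ge\|c\|^2>0.$$
Varying $a$ and using Lemma 2.2(ii) gives $c=a^*+b^*$ with $a^*,b^*\in K^*$, $a^*\perp b$ and $b^*\perp a$. This proves (5) and (6).

The vector $c$ lies in the sector generated by $a,b$ and also in the sector generated by $a^*,b^*$. The triangle inequality for angles now gives
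$$\begin{aligned}\angle(a,b)+\angle(a^*,b^*)&=\big[\angle(a,c)+\angle(c,b^*)\big]+\big[\angle(b,c)+\angle(c,a^*)\big]\\&\ge\angle(a,b^*)+\angle(b,a^*)=\pi.\end{aligned}$$
Since $\angle(a^*,b^*)\le\pi-\Delta(K)$, the lemma follows. □

For every closed convex cone with $K-K=H$ we have
$$0<\Delta\le D,\qquad\text{and}\qquad \Delta=\pi\iff K\cup(-K)=H. \tag{7}$$
Indeed, if $h_1,h_2\in K^*$ are distinct unit vectors, then $h_1-h_2$ has inner products of opposite signs with them, so $h_1-h_2\notin K\cup(-K)$. Hence both conditions on the right of (7) say that $K$ is $H$ or a half-space, and then $D=\pi$. In all other cases Lemma 2.6 gives $\Delta\le D$.

For positivity, take unit vectors $h_1,h_2\in K^*$ and write $h_1=a-b$ as in Lemma 2.2(iii). Then $1\le\langle h_1+h_2,a\rangle\le C\|h_1+h_2\|$, so $D(K^*)<\pi$.

The last lemma turns linear examples into self-mappings of $\zeta$.

**Lemma 2.7** *Let $G$ be convex and connected. Let $\Sigma\subseteq K$ be a sector spanning a plane $\Pi$, and let $L:W\to\Pi$ be linear with $L(K_0)\subseteq\Sigma$. Let $e_1,e_2\in\Sigma$ be independent unit vectors whose inner products with all vectors of $\Sigma$ are nonnegative. Fix $z\in W$ and $\varepsilon>0$.*

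*Then there are an edge-preserving mapping $S:\zeta\to\zeta$, a point $p\in F(S)$, a number $t>0$, and a linear mapping $J:\Pi\to H$ with $\|Jw-w\|\le\varepsilon\|w\|$, such that:*

(i) *for all $x,y\in\zeta$, $Sy-Sx=JML(y-x)$ for some $M\in\operatorname{conv}\{I,\ e_1\otimes e_1,\ e_2\otimes e_2,\ 0\}$;*

(ii) *$p+tz\in\zeta$ and $S(p+tz)-p=tJLz$.*

*Proof* Let $u,v$ generate $\Sigma$. Choose $u_1,v_1\in K_0$ so close to $u,v$ that the mapping defined by $Ju=u_1$, $Jv=v_1$ satisfies the required estimate.

By (3), there are $\tau>0$ and points $q_1,q_2,q_3$ such that $(q_1-3\tau u_1,q_1+3\tau u_1)$ and $(q_2-3\tau v_1,q_2+3\tau v_1)$ are edges and $q_3\pm3\tau z\in\zeta$. Put $p=(q_1+q_2+q_3)/3$ and
$$R_0=\{su+s'v:|s|,|s'|\le\tau\}.$$
By (3) and convexity, $(p+Jw,\,p+Jw')$ is an edge whenever $w,w'\in R_0$ and $w'-w\in\Sigma$.

Let $R\subseteq R_0$ be a parallelogram centred at $0$ with sides parallel to $e_1,e_2$. The metric projection $P_R$ of $\Pi$ onto $R$ is piecewise affine. Its linear parts are $I$, $e_1\otimes e_1$, $e_2\otimes e_2$ and $0$, and each of them maps $\Sigma$ into $\Sigma$. Therefore
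$$Sx=p+JP_RL(x-p)$$
maps $\zeta$ into $\zeta$, fixes $p$, preserves edges and satisfies (i). Property (ii) holds for small $t$. □

Suitable vectors $e_1,e_2$ always exist near the bisector of $\Sigma$. The lemma also applies when $L$ maps $K_0$ into a single ray of $K$, because every such ray lies in a sector contained in $K$.

## 3 Main results

We begin with the upper estimate, in a form that allows values outside $\zeta$.

**Proposition 3.1** *Let $G$ be convex and uniformly connected, and let $K'\subseteq H$ be a closed convex cone with $D'=D(K')$. Suppose that $T:\zeta\to H$ satisfies*
$$Ty-Tx\in K'\quad\text{and}\quad\|Ty-Tx\|\le k\|y-x\|\qquad\text{for all }(x,y)\in E(G).$$
*Then $T$ is Lipschitz with constant $k\,\Phi(\Delta,D')$.*

*Proof* We may assume that $k=1$. Note that $\Phi\ge1$. If $x-y\in K\cup(-K)$, Lemma 2.5(iii) gives paths of length arbitrarily close to $\|x-y\|$, and so $\|Tx-Ty\|\le\|x-y\|$.

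Otherwise write $x-y=a-b$ as in Lemma 2.6, and put $r=\|a\|$ and $s=\|b\|$. Since $\angle(a,b)\ge\Delta$,
$$\|x-y\|^2\ge r^2+s^2-2rs\cos\Delta=(r-s)^2+4rs\sin^2(\Delta/2). \tag{8}$$
Summing the increments of $T$ along a path from Lemma 2.5(iii), we obtain $Tx-Ty=a'-b'$ with $a',b'\in K'$, $\|a'\|\le r+\varepsilon$ and $\|b'\|\le s+\varepsilon$. Now
$$\|a'-b'\|^2\le\|a'\|^2+\|b'\|^2-2\|a'\|\|b'\|\cos D'.$$
The right side is a convex function of the pair $(\|a'\|,\|b'\|)$, so its maximum over a rectangle is attained at a corner. Letting $\varepsilon\to0$ gives
$$\|Tx-Ty\|^2\le\max\big\{r^2,\ s^2,\ (r-s)^2+4rs\sin^2(D'/2)\big\}.$$
By (8), the third term is at most $\Phi(\Delta,D')^2\|x-y\|^2$. The first inequality in (8) also gives $\|x-y\|\ge\max\{r,s\}\sin\min\{\Delta,\pi/2\}$, which bounds the other two terms. □

Let $\operatorname{Lip}(G)\in[1,\infty]$ denote the supremum of the Lipschitz constants of all $G$-nonexpansive mappings $T:\zeta\to\zeta$.

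**Theorem 3.2** *Let $G$ be a convex graph. If $G$ is uniformly connected, then $\operatorname{Lip}(G)=\Phi(\Delta,D)$. Otherwise $\operatorname{Lip}(G)=\infty$.*

*Proof* **Step 1: Disconnected graphs.** Take $x,y$ in different components. Let $T$ equal $x$ on the component of $x$, and $y$ elsewhere. It maps edges to loops, so it is a $G$-contraction. It takes exactly two values on a convex set, so it is discontinuous.

From now on $G$ is connected. Call a linear mapping $L$ on $W$ *admissible* if it maps $K_0$ into a sector contained in $K$ and $\|La\|\le\|a\|$ for all $a\in K_0$. Applying Lemma 2.7 to $L/(1+\varepsilon)$ gives a $G$-nonexpansive mapping. Letting $\varepsilon\to0$, we find that
$$\operatorname{Lip}(G)\ge\|Lz\|/\|z\|\qquad\text{for all admissible }L\text{ and all }z\in W\setminus\{0\}. \tag{9}$$

**Step 2: Connected graphs that are not uniformly connected.** By Lemma 2.5(i), the formula
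$$q(z)=\inf\{\|a\|:a\in K_0,\ a-z\in K_0\}$$
defines a finite sublinear functional on $W$. If $q$ were bounded on the unit sphere, Lemma 2.5(ii) would make $G$ uniformly connected. So $q(z_0)$ is arbitrarily large for suitable unit vectors $z_0\in W$.

The Hahn–Banach theorem gives a linear functional $\ell\le q$ on $W$ with $\ell(z_0)=q(z_0)$. For $a\in K_0$ we have $q(-a)=0$ and $q(a)\le\|a\|$, so $0\le\ell(a)\le\|a\|$. For a unit vector $u\in K_0$, the mapping
$$Lx=\ell(x)u \tag{10}$$
is therefore admissible. By (9), $\operatorname{Lip}(G)=\infty$.

**Step 3: Uniformly connected graphs.** Proposition 3.1 gives $\operatorname{Lip}(G)\le\Phi(\Delta,D)$. We must show that each term of (2) that exceeds one is a lower bound.

Suppose that $\Delta<\pi/2$. Choose unit vectors $h_1,h_2\in K^*$ at an angle $\varphi>\pi/2$ close to $\pi-\Delta$. For $a\in K$,
$$0\le\langle h_1,a\rangle\le\langle h_1-(\cos\varphi)h_2,a\rangle\le\|a\|\sin\varphi. \tag{11}$$
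Hence, for a unit vector $u\in K$, the operator $(u\otimes h_1)/\sin\varphi$ is admissible. Its norm is $1/\sin\varphi$. Since $W$ is dense, (9) gives $\operatorname{Lip}(G)\ge1/\sin\Delta$.

Suppose that $\Delta<D$. Choose unit vectors $h_1,h_2\in K^*$ and $u,v\in K$ such that $\theta=\pi-\angle(h_1,h_2)$ is close to $\Delta$, $\delta=\angle(u,v)$ is close to $D$, and $\theta<\delta<\pi$. The orthogonal projection $Q$ onto $\operatorname{span}\{h_1,h_2\}$ maps $K$ into the sector
$$\Sigma_1=\{w\in\operatorname{span}\{h_1,h_2\}:\langle h_1,w\rangle\ge0,\ \langle h_2,w\rangle\ge0\}, \tag{12}$$
whose angle is $\theta$. Let $p_1,p_2$ be its unit generators, and define a linear mapping by $Np_1=u$ and $Np_2=v$. For $s,t\ge0$,
$$\|su+tv\|^2=s^2+t^2+2st\cos\delta\le\|sp_1+tp_2\|^2.$$
So $NQ$ is admissible. It multiplies the length of $p_1-p_2$ by $\sin(\delta/2)/\sin(\theta/2)$, and (9) completes the proof. □

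We now show that the graph classes are either contained in the classical ones or leave even the class of pseudocontractions.

**Theorem 3.3** *For a convex graph $G$ and any fixed $\kappa\in[0,1)$, the following are equivalent.*

(a) *$G$ is uniformly connected and its edge cone has constant width at least $\pi/2$.*

(b) *Every $G$-nonexpansive self-mapping of $\zeta$ is nonexpansive.*

(c) *Every $G$-$\kappa$-strictly pseudocontractive self-mapping of $\zeta$ is $\kappa$-strictly pseudocontractive.*

(d) *Every $G$-contraction $T:\zeta\to\zeta$ satisfies $\langle Tx-p,x-p\rangle\le\|x-p\|^2$ for all $x\in\zeta$ and $p\in F(T)$.*

*Proof* Theorem 3.2 gives (a)⇒(b). If $T$ is $G$-$\kappa$-strictly pseudocontractive, then $\kappa I+(1-\kappa)T$ preserves edges, by convexity, and is $G$-nonexpansive, by (4). Using (4) again gives (b)⇒(c). Every $G$-contraction satisfies (1) on edges, so (c)⇒(d).

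Assume (d). We derive (a) in five steps.

**Step 1: $G$ is uniformly connected.** If $G$ were disconnected, the two-valued mapping from the preceding proof would violate (d) at $(x+y)/2$, with $p=x$ or $p=y$. So $G$ is connected.

Every admissible $L$ now satisfies
$$\langle Lz,z\rangle\le\|z\|^2\qquad(z\in W). \tag{13}$$
Otherwise, apply Lemma 2.7 to $kL$, with $k<1$ close to $1$ and then $\varepsilon$ small. The result is a $G$-contraction that violates (d) at $p+tz$.

If $G$ is not uniformly connected, take $L$ from (10) with $\ell(z_0)\ge10$, and put $z=u+z_0/2$. Then $\ell(z)\ge5$, $\langle u,z\rangle\ge1/2$ and $\|z\|^2\le9/4$. This contradicts (13).

**Step 2: $\Delta\ge\pi/2$.** Otherwise take $h_1$ from (11), and put $u=P_Kh_1$ and $\rho=\|u\|$. By Lemma 2.2(i), $\langle h_1,u\rangle=\rho^2$ and $\langle h_1,a\rangle\le\rho\|a\|$ on $K$. We have $\rho>0$ because $K-K=H$, and $\rho<1$ by (11).

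The operator $L=\rho^{-2}u\otimes h_1$ is admissible. For $z=h_1+u/\rho$,
$$\frac{\langle Lz,z\rangle}{\|z\|^2}=\frac{1+\rho}{2\rho}>1.$$
Since $W$ is dense, this contradicts (13).

Put $U=H\setminus(K\cup(-K))$, an open set. If $U$ is empty, then $D=\Delta=\pi$ by (7), and we are done. So assume that $U\ne\emptyset$.

**Step 3: For every $z\in U$, the vectors $a,b,a^*,b^*$ of Lemma 2.6 lie in one plane.** Let $\Sigma$ be the sector generated by $a,b$. Put $\Pi=\operatorname{span}\{a,b\}$ and $\Pi'=\operatorname{span}\{a^*,b^*\}$, and suppose that $\Pi\ne\Pi'$. By (6), the operator
$$P=\frac{a\otimes a^*}{\langle a^*,a\rangle}+\frac{b\otimes b^*}{\langle b^*,b\rangle}$$
is a projection onto $\Pi$, its adjoint is a projection onto $\Pi'$, and $P(K)\subseteq\Sigma$.

By (5), both $P$ and $P^*$ fix the unit vector $\hat c=c/\|c\|$. Hence
$$P=\hat c\otimes\hat c+w\otimes w',$$
where $w\in\Pi$ and $w'\in\Pi'$ are orthogonal to $c$, $\|w\|=1$ and $\langle w,w'\rangle=1$. Since $\Pi\ne\Pi'$, we have $\|w'\|>1$.

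The nonzero eigenvalues of $(P+P^*)/2$ are $1$ and $(1\pm\|w'\|)/2$. The largest, $\omega=(1+\|w'\|)/2>1$, is simple and has the eigenvector $e=w+w'/\|w'\|$. This vector is orthogonal to $c=a^*+b^*$ but not to $\Pi'$. Thus
$$\langle e,a^*\rangle=-\langle e,b^*\rangle\ne0,$$
and so $\pm e\notin K$. Since $K$ is closed and $\omega$ is simple and isolated, there are numbers $1<\omega_1<\omega_2<\omega$ with
$$\langle Px,x\rangle\le\omega_1\|x\|^2\qquad(x\in K). \tag{14}$$

By Step 2 and Lemma 2.6, $\langle a,b\rangle\le0$, whereas $c$ has positive inner products with both $a$ and $b$. So $c$ lies in the interior of $\Sigma$ relative to $\Pi$. We may therefore choose $e_1,e_2$ in Lemma 2.7 so close to $\hat c$ that
$$\|(e_i\otimes e_i)P\|=\|P^*e_i\|<\omega_1\qquad(i=1,2). \tag{15}$$

Put $L=P/\omega_2$. Choose $z_1\in W$ near $e$ with $\langle Lz_1,z_1\rangle>\|z_1\|^2$, and apply Lemma 2.7 to $L$ and $z_1$ with $\varepsilon$ small. The resulting mapping $S$ is Lipschitz. By (14) and (15), there is $\gamma<1$ such that
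$$\langle Sy-Sx,y-x\rangle\le\gamma\|y-x\|^2\qquad\text{on edges},$$
while $\langle S(p+tz_1)-p,tz_1\rangle>\|tz_1\|^2$.

For $0<s<1$, the mapping $T=(1-s)I+sS$ preserves edges and fixes $p$. On edges,
$$\|Ty-Tx\|^2\le\big(1-2s(1-\gamma)+O(s^2)\big)\|y-x\|^2.$$
For small $s$ it is therefore a $G$-contraction, and it violates (d) at $p+tz_1$. This contradiction proves that $\Pi=\Pi'$.

**Step 4: The angle $\angle(a,b)$ does not depend on $z\in U$.** By Step 3, $\{a,b^*\}$ is an orthogonal basis of $\Pi$. Since $\langle a,b\rangle\le0$, we have $\langle z,a\rangle>0$, and (6) gives $\langle z,b^*\rangle<0$. By Lemma 2.2(i), $P_Kz$ is a positive multiple of $a$. In the same way, $P_K(-z)$ is a positive multiple of $b$. Hence
$$\angle(a,b)=\theta(z):=\angle\big(P_Kz,P_K(-z)\big),\qquad\theta(-z)=\theta(z).$$

Let $z(t)$ traverse a closed segment in $U$ affinely. Let $A(t)$ and $B(t)$ be the unit vectors along $P_Kz(t)$ and $P_K(-z(t))$. They are Lipschitz in $t$, and hence differentiable almost everywhere.

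Fix an interior point $t$ at which both are differentiable, and take the vectors $a,b,a^*,b^*$ belonging to $z(t)$. We have $A'(t)\perp a$ because $\|A\|=1$. The function $s\mapsto\langle A(s),b^*\rangle$ is nonnegative and vanishes at $t$, so also $A'(t)\perp b^*$. Thus $A'(t)$ is orthogonal to $\Pi$, and in particular to $B(t)$. Symmetrically, $B'(t)\perp A(t)$. It follows that $\langle A,B\rangle$ is constant, so $\theta$ is constant on the segment.

For $z,z'\in U$, one of the segments $[z,z']$ and $[z,-z']$ lies in $U$. Otherwise they contain points $v_1$ and $v_2$ of $K\cup(-K)$, different from their endpoints. Then $z$ is a positive combination of $v_1$ and $v_2$, and $z'$ is a positive combination of $v_1$ and $-v_2$. One of these two pairs lies in $K$ or in $-K$, contradicting $z,z'\in U$. Hence $\theta$ is constant on $U$.

**Step 5: $D=\Delta$.** The cone $K$ contains no line. Indeed, such a line would be orthogonal to $K^*$, whereas by Step 3 the span of $K^*$ contains the nonempty open set $U$.

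Let $u,v$ be unit vectors with $z=u-v\in U$. Let $Q$ be the orthogonal projection onto the plane $\Pi$ belonging to $z$. Since $z\in\Pi$, we have $Qu-Qv=u-v$ and $\|Qu\|=\|Qv\|\le1$. Therefore
$$\angle(u,v)\le\angle(Qu,Qv). \tag{16}$$
By (6) and Step 3, $Q$ maps $K$ into the sector generated by $a,b$, whose angle is $\theta$. It maps $K^*$ into the sector generated by $a^*,b^*$, whose angle is $\pi-\theta$.

Distinct unit vectors $u,v\in K^*$ satisfy $u-v\in U$. So (16) gives $D(K^*)\le\pi-\theta$, that is, $\theta\le\Delta$.

The plane through two independent vectors of $K$ meets $K$ in a sector, because $K$ contains no line. The unit generators $u,v$ of that sector satisfy $u-v\in U$. So (16) gives $D\le\theta$. Together with (7), this yields $D=\Delta$. □

The linear case is a Perron–Frobenius statement for the norm and the numerical range. An operator $L$ is called *positive* if it is bounded, linear and $L(K)\subseteq K$.

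**Corollary 3.4** *Let $K$ be a closed convex cone with $K-K=H$. The smallest constant $C$ such that*
$$\|L\|\le C\sup\{\|La\|:a\in K,\ \|a\|=1\}$$
*for all positive operators $L$ is $\Phi(\Delta,D)$. Moreover, the following are equivalent.*

(i) *$K$ has constant width at least $\pi/2$.*

(ii) *$K$ has the Robinson property, that is, $C=1$.*

(iii) *For every positive $L$, the supremum of $\langle Lx,x\rangle$ over the unit sphere equals its supremum over the unit vectors of $K$.*

*Proof* Take $\zeta=H$ and $E(G)=\{(x,y):y-x\in K\}$. This graph is uniformly connected by Lemma 2.2(iii). Proposition 3.1 gives $C\le\Phi(\Delta,D)$. The identity and the operators in Step 3 of Theorem 3.2 give equality. With (7), this proves (i)⇔(ii).

Applying (ii) to $I+sL$ and comparing first-order terms as $s\downarrow0$ gives (iii). Conversely, (iii) excludes the operator $L$ of Step 2 and the operator $P$ satisfying (14) in Step 3 of Theorem 3.3. The conclusions of those two steps therefore hold, and Steps 4 and 5 give (i). □

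Inverse strongly monotone mappings are not required to preserve edges, and for them the answer is different.

**Corollary 3.5** *Let $G$ be convex and uniformly connected. Every $G$-$\alpha$-inverse strongly monotone mapping $A$ satisfies*
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2-\frac{\cot^2(\Delta/2)}{4\alpha}\|x-y\|^2\qquad(x,y\in\zeta),$$
*and the last coefficient is optimal. If $K$ is $H$ or a half-space, then $A$ is $\alpha$-inverse strongly monotone. In every other case, some bounded linear $G$-$\alpha$-inverse strongly monotone operator has a negative eigenvalue.*

*Proof* Apply Proposition 3.1 to $I-2\alpha A$ with $K'=H$. Since $\Phi(\Delta,\pi)=1/\sin(\Delta/2)$, expanding the square gives the inequality.

If $\Delta<\pi$, take distinct unit vectors $h_1,h_2\in K^*$. Put $\theta=\pi-\angle(h_1,h_2)$ and $e=(h_1-h_2)/\|h_1-h_2\|$. The vector $e$ is perpendicular to the bisector of the sector (12), so $|\langle e,a\rangle|\le\|a\|\sin(\theta/2)$ on $K$. Hence
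$$A=\frac1{2\alpha}\Big(I-\frac{e\otimes e}{\sin(\theta/2)}\Big)$$
is $G$-$\alpha$-inverse strongly monotone, and $e$ is an eigenvector with a negative eigenvalue. Taking $x-y$ nearly parallel to $e$ and letting $\theta\to\Delta$ proves optimality. □

On the graphs of Theorem 3.3(a), Algorithm 1 needs neither Property G nor a domination hypothesis. Write
$$VI(\zeta,\mathcal S)=\{x\in\zeta:\langle\mathcal Sx,y-x\rangle\ge0\text{ for all }y\in\zeta\}.$$
Its points also solve the $G$-variational inequality of [11], which tests only those $y$ with $(x,y)\in E(G)$.

**Corollary 3.6** *Let $\zeta$ be closed, and let $G$ be a convex graph satisfying Theorem 3.3*(a)*. Let $f,g:\zeta\to\zeta$ be $G$-contractions. For $i=1,2$, assume the following.*

(i) *$\mathcal B_i=\mathcal T_i\big((1-\beta)I+\beta\Lambda_i\big)$, where $\mathcal T_i$ is $G$-nonexpansive, $\Lambda_i$ is $G$-$\kappa$-strictly pseudocontractive, and $0<\beta<1-\kappa$.*

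(ii) *$\mathcal S_i$ is $G$-$\alpha$-inverse strongly monotone, $0<\lambda_i\le2\alpha$, and $(I-\lambda_i\mathcal S_i)y-(I-\lambda_i\mathcal S_i)x\in K$ for every edge $(x,y)$.*

(iii) *$\mathfrak F_i=F(\mathcal T_i)\cap F(\Lambda_i)\cap VI(\zeta,\mathcal S_i)\ne\emptyset$.*

*Let $\delta_n+\eta_n+\mu_n=1$ with $\delta_n,\eta_n,\mu_n\ge\xi>0$. Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, from any starting pair, Algorithm 1 converges strongly to the unique pair with $x^*=P_{\mathfrak F_1}f(y^*)$ and $y^*=P_{\mathfrak F_2}g(x^*)$.*

*Proof* By Proposition 3.1 and Theorem 3.3, the mappings $f,g$ are contractions with some constant $k<1$, each $\Lambda_i$ is $\kappa$-strictly pseudocontractive, and $\mathcal T_i$ and $R_i=P_\zeta(I-\lambda_i\mathcal S_i)$ are nonexpansive. What remains is the standard viscosity argument.

By (4), $\mathcal B_i$ is nonexpansive. For $p\in\mathfrak F_i$,
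$$\|\mathcal B_ix-p\|^2\le\|x-p\|^2-\beta(1-\kappa-\beta)\|x-\Lambda_ix\|^2.$$
Hence $\mathfrak F_i=F(\mathcal B_i)\cap F(R_i)$, which is closed and convex. The contraction principle gives the pair $(x^*,y^*)$.

The last projection in each line of Algorithm 1 acts on a point of $\zeta$ and can be omitted. With $\gamma_n=\mu_n\alpha_n$,
$$\|x_{n+1}-x^*\|\le(1-\gamma_n)\|x_n-x^*\|+\gamma_n\big(k\|y_n-y^*\|+\|f(y^*)-x^*\|\big).$$
Adding the corresponding inequality for $y_n$ shows that both sequences are bounded.

Put $s_n=\|x_n-x^*\|^2+\|y_n-y^*\|^2$, and let
$$\begin{aligned}b_n&=\langle f(y^*)-x^*,x_{n+1}-x^*\rangle+\langle g(x^*)-y^*,y_{n+1}-y^*\rangle,\\ r_n&=\|x_n-R_1x_n\|^2+\|x_n-\mathcal B_1x_n\|^2+\|y_n-R_2y_n\|^2+\|y_n-\mathcal B_2y_n\|^2.\end{aligned}$$
The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and the identity for the squared norm of a convex combination give
$$s_{n+1}\le\big(1-(1-k^2)\gamma_n\big)s_n+2\gamma_nb_n,\qquad s_{n+1}\le s_n-\xi^2r_n+O(\alpha_n).$$

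If $\liminf(s_{n_j+1}-s_{n_j})\ge0$, then $r_{n_j}\to0$. So $x_{n_j+1}-x_{n_j}\to0$ and $y_{n_j+1}-y_{n_j}\to0$. By the demiclosedness principle [4], the weak cluster points of $(x_{n_j},y_{n_j})$ lie in $\mathfrak F_1\times\mathfrak F_2$. Hence $\limsup b_{n_j}\le0$, and Lemma 2.3 gives $s_n\to0$. □

## 4 Examples

The *order graph* of a cone $K$ has the edges $(x,y)$ with $y-x\in K$.

**Example 4.1** Let $\zeta=H$. The order graph of a self-dual cone satisfies Theorem 3.3(a). For the circular cone of half-angle $\beta\in(0,\pi/2]$, we have $\operatorname{Lip}(G)=1$ if $\beta\ge\pi/4$, and $\operatorname{Lip}(G)=1/\sin2\beta$ otherwise.

*Solution.* If $K=K^*$, then $K-K=H$ and $D\le\pi/2\le\Delta$, so (7) gives $D=\Delta=\pi/2$. The dual of the circular cone has half-angle $\pi/2-\beta$, so $D=\Delta=2\beta$.

For a concrete case, take $K=\{0\le x_2\le x_1\}\subset\mathbb R^2$ and $Tx=(x_1-x_2,0)$. This mapping is $G$-nonexpansive and has the extremal norm $\sqrt2$. It is not pseudocontractive, since $\langle Tz,z\rangle=6>5=\|z\|^2$ for $z=(2,-1)$.

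**Example 4.2** (Stochastic dominance) Let $\zeta$ be the set of probability vectors in $\mathbb R^d$, $d\ge3$. Join $x$ to $y$ if all partial sums of $y-x$ are nonnegative. Then
$$\operatorname{Lip}(G)=\sqrt{\frac{2(d-1)}d}\,\cos\frac\pi{2d}.$$
This equals $1$ for $d=3$ and increases strictly to $\sqrt2$.

*Solution.* After a translation, $H$ is the space of vectors with sum zero, and $K_0=K$ is the cone of those with nonnegative partial sums. Every vertex is joined to $(1,0,\dots,0)$. By Lemmas 2.2(iii) and 2.5, $G$ is uniformly connected.

Let $u,v\in K$ be unit vectors with partial sums $X_k,Y_k\ge0$, where $X_0=X_d=Y_0=Y_d=0$. The extreme eigenvalues of the quadratic form $\sum_k(X_k-X_{k-1})^2$ are $4\sin^2(\pi/2d)$ and $4\cos^2(\pi/2d)$. Since $|X_k-Y_k|\le X_k+Y_k$, it follows that
$$\|u-v\|\le\cot(\pi/2d)\,\|u+v\|.$$
Equality holds when $X_k+Y_k$ and $X_k-Y_k$ are the same multiple of $\sin(k\pi/d)$ and $(-1)^k\sin(k\pi/d)$. Thus $D=\pi-\pi/d$, a value known from [7].

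The cone $K^*$ is generated by the projections $h_k$ onto $H$ of the indicators of $\{1,\dots,k\}$, for $1\le k<d$. For $j\le k$,
$$\cos\angle(h_j,h_k)=\sqrt{\frac{j(d-k)}{k(d-j)}}\ge\frac1{d-1},$$
with equality for $j=1$ and $k=d-1$. This positive lower bound passes to nonnegative combinations. Hence $\cos\Delta=-1/(d-1)$, and Theorem 3.2 gives the formula.

The next example shows that condition (a) is not confined to self-dual and circular cones. It is a Hilbert space form of the classical link between maximal sets of given diameter and constant width; see [12] for finite-dimensional spheres.

**Example 4.3** Let $0<\varphi<\pi/2$, and let $M$ be a maximal set of unit vectors with mutual angles at most $\varphi$. Then $K=\{x:\langle h,x\rangle\ge0\text{ for all }h\in M\}$ has constant width $\pi-\varphi$.

*Solution.* Let $C$ be the closed convex hull of $M$, and put
$$\Psi(x)=\|x\|\cos\varphi-\min_{h\in C}\langle h,x\rangle.$$
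By maximality, the closed convex cone $\{\Psi\le0\}$ is the cone over $M$. So it equals $K^*$, and $\Delta\ge\pi-\varphi$. Any two points of $C$ have inner product at least $\cos\varphi$. The point $m\in C$ of least norm therefore satisfies $\|m\|>\cos\varphi$, and so $\Psi(m)<0$. Thus $m$ is interior to $K^*\subseteq K$, and $K-K=H$.

Let $u\in K\setminus K^*$ be a unit vector. Since $\langle u,m\rangle>0$, Moreau's decomposition gives $u=h_0\cos\psi-b\sin\psi$, with orthogonal unit vectors $h_0\in M$ and $b\in K$, and $0<\psi<\pi/2$.

The point $h_0$ minimizes $\langle b,\cdot\rangle$ on $\{\Psi\le0\}$. Since $\Psi(m)<0$, the Lagrange multiplier rule gives $t>0$ with $h_0\cos\varphi+tb\in C$. Necessarily $t\le\sin\varphi$. Hence the unit vector $h_1=h_0\cos\varphi+b\sin\varphi$ has inner product at least $\cos\varphi$ with every vector of $M$. By maximality $h_1\in M$, and so
$$0\le\langle u,h_1\rangle=\cos(\varphi+\psi).$$
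Thus every unit vector of $K$ lies within the angle $\pi/2-\varphi$ of a vector of $K^*$. It follows that $D\le\pi-\varphi$, and (7) gives $D=\Delta=\pi-\varphi$.

By Zorn's lemma, any set of unit vectors with mutual angles at most $\varphi$ extends to such an $M$. Starting from three vectors at mutual angle $\varphi$ produces a noncircular cone.

**Example 4.4** The order condition in Corollary 3.6(ii) cannot be omitted on the order graph of any closed generating cone with $\Delta<\pi$.

*Solution.* Take $\zeta=H$, $\mathcal T_i=\Lambda_i=I$ and $f=g=0$. Let $\mathcal S_1=\mathcal S_2=A$ be the operator from Corollary 3.5, so that $Ae=-\sigma e$ with $\sigma>0$. Then $0\in\mathfrak F_i$. Starting from $x_1=e$, Algorithm 1 gives
$$x_{n+1}=(1+\eta_n\lambda_1\sigma-\mu_n\alpha_n)x_n.$$
All these factors are positive, and they are eventually at least $1+\xi\lambda_1\sigma/2$. Hence $\|x_n\|\to\infty$.

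## 5 Conclusion

For convex graphs in Hilbert space, Question 1 has a complete answer.

(1) On a uniformly connected convex graph, the optimal Lipschitz constant of $G$-nonexpansive mappings depends only on the diameter and the thickness of the edge cone, through formula (2). On any other convex graph it is infinite.

(2) The $G$-nonexpansive and $G$-$\kappa$-strictly pseudocontractive mappings are classical exactly when the graph is uniformly connected and the edge cone has constant width at least $\pi/2$. On every other convex graph they include mappings that are not pseudocontractive.

(3) The same condition characterizes the Robinson property among closed generating cones in Hilbert space.

Apart from Lemma 2.4, the results do not cover nonconvex edge sets. The proofs also use the inner product, and we do not know an analogue of (2) in Banach spaces.
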